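# Exploring a Population of Bandits with Switching Constraints: Polynomially Many Batches Suffice at Fixed Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Limits on arm switching are often motivated by patients, who tolerate only a few changes of treatment. Patients also differ, so a good order of treatments must be learned from many of them, each observed on few arms. We study this as a batched bandit with $K$ arms and finitely many outcomes. Each batch has $B$ plays and at most $s$ switches, and comes from one of $m$ unknown types. Even without a switching limit, the best general guarantee we know of needs a number of batches exponential in $\min\{m,B\}$. We prove that polynomially many suffice. Our algorithm learns the outcome distribution of every plan that obeys the limits, and obeys the same limits itself. It needs no separation between types and no knowledge of $m$, and its dependence on accuracy and confidence is optimal up to logarithms. The polynomial has high degree, and we do not bound computation. For deterministic binary responses and $K>\log_2 m$, we also show that $\lfloor\log_2 m\rfloor$ switches per batch are necessary to recover the whole population, and sufficient with a number of batches that grows as $m^{O(\log\log m)}$.

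## 1 Introduction

Pure exploration algorithms usually change arms as often as they like [8]. Motivated by treatment personalization, Mwai, Malekipirbazari and Johansson [17] restrict this by playing in batches of size $B$ with at most $s$ switches each. Exponentially many batch configurations satisfy this constraint. Their algorithms avoid enumerating them because, when every batch comes from the same bandit, only the total number of plays of each arm matters.

However, a limit on switching belongs to an individual patient, and the next patient may respond differently. If each batch is a new patient, we want a rule that chooses the next treatment from the responses seen so far. The value of such a rule depends on the joint distribution of responses to several arms. Arm totals no longer determine what has been learned, and it is unclear whether exponentially many configurations must be explored.

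This is the problem of learning a latent bandit [15]. Personalization is well studied when a model of the types is supplied [9, 10]. When the model is unknown, Kwon, Efroni, Caramanis and Mannor [11] learn a near-optimal rule, without a switching limit, from $\mathrm{poly}(K)+\mathrm{poly}(m,B)^{\min\{m,B\}}$ batches. To our knowledge, this is the best bound for arbitrary types. Polynomial bounds for more general latent models assume that the types are separated or revealed by the observations [5, 13]. We remove the exponential dependence without such assumptions.

**Main contributions.** **1)** We formulate fixed-confidence exploration of a population under a per-batch switching limit (Section 2). **2)** We show that designs fixed in advance can need superpolynomially many batches (Section 3). **3)** For finitely many outcomes, we give an algorithm whose expected number of batches is polynomial in all parameters, for every switching limit (Section 4). **4)** For deterministic binary responses, we recover the whole population at the smallest possible switching limit (Section 5).

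## 2 Problem Formulation

There are $K$ arms and a set $\mathcal Z$ of $Z\ge2$ outcomes. A *type* $\theta$ assigns a distribution $\theta_a$ on $\mathcal Z$ to each arm $a$. A *population* $\nu$ is a probability distribution over types. Each batch draws a fresh hidden type from $\nu$. Given the type, plays are independent and arm $a$ has outcome distribution $\theta_a$.

A *plan* is a finite tree with an arm at each internal node and one edge for each outcome. A node is a history $h=(a_1,z_1,\dots,a_n,z_n)$, reached with probability $P_h(\theta)=\prod_t\theta_{a_t}(z_t)$. Fix $B\ge2$ and $0\le s\le B-1$. An arm sequence is *feasible* if it has at most $B$ plays and $s$ switches. A plan is feasible if all its arm sequences are. A batch that ends early can be padded by repeating its last arm.

A *test* is a plan with a payoff $\varphi(h)\in[-1,1]$ at each leaf. We use the same symbol for a test and its value,

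$$V(\theta)=\sum_{\text{leaves }h}\varphi(h)P_h(\theta).$$

Write $\nu(f)=\int f\,d\nu$ and $\|f\|_\nu^2=\nu(f^2)$. One batch gives an unbiased estimate of $\nu(V)$ for any feasible test. Define

$$d(\lambda,\nu)=\sup_{V\text{ feasible}}|\lambda(V)-\nu(V)|.$$

This is the largest $\ell_1$ distance between the history distributions of a feasible plan under the two populations. Randomized plans are covered by convexity. An algorithm stops after $\beta$ batches and returns a population $\hat\lambda$. Our goal is to

$$\begin{aligned}\text{minimize}\quad&\mathbb E_\nu[\beta]\\ \text{subject to}\quad&\mathbb P_\nu\big(d(\hat\lambda,\nu)>\varepsilon\big)\le\delta,\\ &\text{every batch is feasible.}\end{aligned}\tag{1}$$

If $d(\hat\lambda,\nu)\le\varepsilon$, then for any payoff in $[-1,1]$, the best feasible plan for $\hat\lambda$ is $2\varepsilon$-optimal for $\nu$. Paying the average reward gives the objective of [11]. Paying only the last reward gives a rule that explores and then recommends an arm, with expected simple regret within $2\varepsilon$ of the best possible under the same limits.

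In [17], the arms of a batch are chosen before it starts. Our results also hold in this *pre-planned* mode, in which both the algorithm and the supremum defining $d$ use only plans with the same arm at all nodes of a given depth.

## 3 Lower Bounding the Number of Batches for Fixed Designs

With a single type, a uniform design estimates every arm. With several types, the information may lie in a few configurations that must first be found.

**Theorem 1.** *Let $Z=2$, $s+1\le K$, $\varepsilon<1$ and $q=\min\{s+1,\lfloor\log_2m\rfloor+1\}$. Suppose an algorithm chooses $N$ feasible plans, possibly at random, before seeing any data. If $d(\hat\lambda,\nu)\le\varepsilon$ with probability at least $3/4$ for every population with at most $m$ types, then*

$$N\ge\frac12\left(\frac K{s+1}\right)^q.$$

The proof, in Appendix A, uses the standard parity construction.

## 4 An Anchoring Algorithm

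Restricted to $m$ types, all tests lie in a space of dimension at most $m$. A few tests, which we call *anchors*, therefore span the rest. The difficulty is that this space is unknown. A linear relation that holds on the true types could fail on the types of another population that fits the data. We rule this out by running two short plans on the same patient.

### 4.1 Checking Linear Relations within One Batch

The *signature* of a nonempty arm sequence lists its length, its number of switches, and its first and last arms. The empty sequence has signature $\emptyset$. When $s=B-1$, we use the length alone as the signature. Concatenation of sequences defines a product $\sigma\sigma'$ of signatures. The number of feasible signatures is at most

$$\kappa=\begin{cases}B+1,&s=B-1,\\ 1+B(s+1)K^2,&s<B-1.\end{cases}$$

Let $\mathcal T_\sigma$ be the set of tests whose leaves with nonzero payoff all have signature $\sigma$. We always prune a test by turning each subtree whose payoffs all vanish into a leaf. Then $\mathcal T_\sigma$ consists of feasible tests whenever $\sigma$ is feasible.

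Running $V\in\mathcal T_\sigma$ and then $V'\in\mathcal T_{\sigma'}$, and multiplying the payoffs, gives a test in $\mathcal T_{\sigma\sigma'}$ with value $VV'$. We call $\sigma$, and the tests in $\mathcal T_\sigma$, *short* if $\sigma\sigma$ is feasible.

**Observation 1.** *Let $f=\sum_ic_iV_i$, where all $V_i$ have the same short signature. Then $\|f\|_\nu^2=\sum_{i,j}c_ic_j\nu(V_iV_j)$ can be estimated from feasible batches.*

So if $f$ nearly vanishes on the true types, it nearly vanishes on the types of every population that fits these estimates.

**Parameters.** Let $j\ge0$ be the smallest integer for which $\gamma=2^{-j}$ and $J=4m(j+1)$ satisfy

$$2^{18}m^7\kappa^9Z^4B^2J^2\gamma^2\le\varepsilon.\tag{2}$$

Set

$$\eta=\frac{\gamma^2}{4J},\qquad \rho=4\sqrt m\,BZ\gamma,\qquad Q=13KZ^2(\kappa J)^6.$$

To *query* a test is to average its payoff over $\lceil2\eta^{-2}\log(2Q/\delta)\rceil$ new batches. Estimates are stored and reused. A population is *consistent* if its value on every queried test is within $\eta$ of the estimate.

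**Anchors.** For each short $\sigma$, the algorithm keeps a list $\mathcal A_\sigma\subset\mathcal T_\sigma$. Let

$$\mathcal C_\sigma=\Big\{\sum_{A\in\mathcal A_\sigma}c_AA:\ \|c\|_1\le\sqrt J\Big\}.$$

Let $x_{a,z}(\theta)=\theta_a(z)$ be the test that plays $a$ once and pays 1 on outcome $z$. Write $[a]$ for its signature, and put

$$\mathcal B_{\sigma,a}=\mathcal A_\sigma\cup\{x_{a,z}A:\ z\in\mathcal Z,\ A\in\mathcal A_{\sigma'},\ [a]\sigma'=\sigma\}\subset\mathcal T_\sigma.$$

We use two families of feasible tests:

- A *pair test* is a product of two members of the same $\mathcal B_{\sigma,a}$, with $\sigma$ short.
- A *product test* is an ordered product of at most six anchors and at most one $x_{a,z}$, whose overall signature is feasible.

**Fitting.** The routine $\mathrm{Fit}(W)$ takes a short test $W\in\mathcal T_\sigma$. If $W$ is a single leaf, it returns $W$. Otherwise it queries $WW$ and $WA$ for all $A\in\mathcal A_\sigma$, and minimizes the resulting estimate of $\|W-F\|_\nu^2$ over $F\in\mathcal C_\sigma$. If the minimum is at most $2\gamma^2$, it returns a minimizer. If not, it adds $W$ to $\mathcal A_\sigma$.

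Below, $V_h$ is the subtree of $V$ at $h$, and $hz$ is the child of $h$ along outcome $z$.

**Algorithm 1: Anchor Search**

*Input:* $\varepsilon,\delta$ and a class $\mathcal M$ of populations, each with at most $m$ types.

1. Set $\mathcal A_\emptyset=\{1\}$ and leave the other lists empty.
2. Query all pair tests.
3. Look for a consistent $\lambda\in\mathcal M$ and a short $V\in\mathcal T_\sigma$ with $\|V-F\|_\lambda>\rho$ for all $F\in\mathcal C_\sigma$. If there are none, go to step 5.
4. Perform the following descent, returning to step 2 as soon as an anchor is added.
   - Let $F=\mathrm{Fit}(V)$, and choose a type $\theta$ maximizing $\lambda(\{\theta\})(V(\theta)-F(\theta))^2$.
   - Start at the root. At an internal node $h$, compute $F_{hz}=\mathrm{Fit}(V_{hz})$ for every $z$. Move to a child maximizing $|V_{hz}(\theta)-F_{hz}(\theta)|$, and repeat.
5. Query all product tests. Return any consistent $\hat\lambda\in\mathcal M$.

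The algorithm gives up, returning an arbitrary member of $\mathcal M$, if a list reaches $J$ anchors, a descent reaches a leaf, or no population is consistent in step 5.

Several ingredients have precedents. Growing a basis from counterexamples is the method of automata learning [2, 4]. Bases with bounded coefficients are barycentric spanners [3], which Liu and Moitra [12] use to learn low-rank sequence models from conditional queries. Such queries are unavailable here. That relations in a positive semidefinite moment matrix propagate under multiplication underlies the flat extension theorem [6]. Our analysis makes this propagation quantitative, with no condition number and within the budget of one batch.

### 4.2 An Upper Bound on the Number of Batches

**Theorem 2.** *Let $B\ge2$, $0\le s\le B-1$ and $\varepsilon,\delta\in(0,1)$. There is a universal constant $C$ for which the following hold.*

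*(i) If $\nu\in\mathcal M$, Algorithm 1 satisfies the constraints in Eq. (1), and always*

$$\beta\le C\,K\,(m\kappa Z)^{28}\,\log^{13}\!\Big(\frac{2m\kappa Z}{\varepsilon}\Big)\,\frac{\log(2K/\delta)}{\varepsilon^2}.$$

*(ii) There is an algorithm, not given $m$, that satisfies the constraints in Eq. (1) for every population. If $\nu$ has at most $m$ types, then*

$$\mathbb E_\nu[\beta]\le(mKBZ)^C\,\log^C\!\Big(\frac3\varepsilon\Big)\,\frac{\log(2/\delta)}{\varepsilon^2}.$$

The proof is in Appendix B. Lemma 4 shows that the search ends with anchors that approximate every short test. Lemma 5 cuts an arbitrary feasible test into five short pieces, and shows that approximation errors affect the result only at second order. This is the source of the rate $\varepsilon^{-2}$.

**Tightness of the bound.** For one type and Bernoulli rewards, solving Eq. (1) identifies a $2\varepsilon$-optimal arm. For $K\ge2$ and small $\varepsilon,\delta$, this takes $\Omega(K\varepsilon^{-2}\log(1/\delta))$ plays in the worst case [16]. Hence, for fixed $m,B,Z$, the dependence on $\varepsilon$ and $\delta$ is optimal up to logarithms. So is the dependence on $K$ in (i) when $s=B-1$. We have not optimized the other exponents.

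**Comparison to the unconstrained setting.** The case $s=B-1$ is the model of [11]. Part (i) replaces the term $\mathrm{poly}(m,B)^{\min\{m,B\}}$ by a polynomial. This case also covers designs in which a patient may switch only between treatment periods of equal length: treat each period as one play. For Bernoulli rewards, its outcome is the number of successes.

**Extension to Gaussian rewards.** Suppose rewards have unit variance and means in $[0,1]$. Divide $[-t,1+t]$ into bins of width at most $w$, and add two overflow bins. Replace a reward by a uniform point in its bin, or by a fixed point if it overflows. This changes its law by at most $\xi=w+2e^{-t^2/2}$ in total variation. Every feasible test is then within $2B\xi$, for every type, of a randomized feasible test that sees only the bins. Taking $\xi\le\varepsilon/(8B)$ and applying (i) with accuracy $\varepsilon/2$ gives a bound of $\mathrm{poly}(m,K,B,1/\varepsilon)\log(2/\delta)$ batches.

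## 5 Recovering the Whole Population

Theorem 2 learns everything that feasible batches can reveal. We now ask when this determines the population itself. Suppose responses are deterministic and binary, so that a type is a point of $\{0,1\}^K$.

**Theorem 3.** *Let $m\ge3$ and $K>\log_2m$, and consider populations on $\{0,1\}^K$ with at most $m$ types, where $m$ is known.*

*(i) If $s<\lfloor\log_2m\rfloor$, no algorithm achieves $\|\hat\lambda-\nu\|_1<1$ with probability above $1/2$ for all of them.*

*(ii) If $s\ge\lfloor\log_2m\rfloor$, then $\|\hat\lambda-\nu\|_1\le\varepsilon$ can be achieved with probability $1-\delta$ using a number of batches at most*

$$K\,m^{O(\log\log m)}\log^{13}(3/\varepsilon)\,\frac{\log(2K/\delta)}{\varepsilon^2}.$$

The proof is in Appendix C. That logarithmically many coordinates determine a sparse distribution is known: the partial identification method of Wigderson and Yehudayoff [18] gives stability with a factor $m^{O(\log m)}$. The new part is the smaller factor, together with the near-linear dependence on $K$. For noisy population recovery, factors $m^{O(\log\log m)}$ [14] and $\mathrm{poly}(m)$ [7] are known. Those methods may read every coordinate of a sample, which the switching limit forbids.

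## 6 Discussion

When batches come from different patients, arm totals no longer summarize an experiment, and fixed designs can be very costly. We have shown that polynomially many adaptively chosen plans still predict the result of every feasible plan. No patient in the learning phase needs more plays or more switches than the final rule is allowed.

Our guarantees concern samples only. Step 3 of Algorithm 1 is an expensive search, and even for a known population, choosing the best plan includes maximum coverage as a special case. The exponents in Theorem 2 are too large for direct use, and the model excludes carry-over between treatments. We also leave open whether the factor in Theorem 3 can be made polynomial in $m$.

## Appendix

Table 1: Notation used in the proofs.

| Symbol | Description |
|---|---|
| $\mathcal T_\sigma$ | Tests with signature $\sigma$ |
| $\kappa$ | Bound on the number of feasible signatures |
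| $\mathcal A_\sigma$, $\mathcal C_\sigma$ | Anchors, and their combinations with $\ell_1$ norm of coefficients at most $\sqrt J$ |
| $\mathcal B_{\sigma,a}$ | Anchors and one-play extensions by arm $a$, of signature $\sigma$ |
| $\eta=\gamma^2/(4J)$ | Accuracy of a query |
| $\rho$ | Accuracy with which anchors approximate short tests |

## A Proof of Theorem 1

For a set $I$ of $q$ arms and $b\in\{0,1\}$, let $\nu_{I,b}$ be uniform over the deterministic types that give outcome 0 outside $I$ and whose outcomes on $I$ have parity $b$. There are $2^{q-1}\le m$ such types. Any $q-1$ outcomes on $I$ are independent fair bits. A history that omits an arm of $I$ therefore has the same probability for both values of $b$.

Draw $I$ and $b$ uniformly. The test that plays each arm of $I$ and pays $(-1)^{\text{parity}}$ is feasible and has value $(-1)^b$. Given $I$, the output thus determines $b$ with probability at least $3/4$.

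Let $E$ be the event that some batch plays all of $I$. Outside $E$, the bit $b$ is uniform given $I$ and the data. Hence $3/4\le(1+\mathbb P(E))/2$, so $\mathbb P(E)\ge1/2$.

Now consider one batch, and tell its plan whether each arm it plays belongs to $I$. Given what the plan has seen, the undiscovered part of $I$ is uniform among the unplayed arms. The plan plays at most $s+1$ distinct arms, so it covers $I$ with probability at most $\binom{s+1}q/\binom Kq\le((s+1)/K)^q$. A union bound over the $N$ batches completes the proof. ∎

## B Proof of Theorem 2

The *weight* of a linear combination is the $\ell_1$ norm of its coefficients. We build tests only by taking subtrees, truncating, changing payoffs, and multiplying tests of fixed signatures. These operations preserve pre-planned tests, so the proof covers both modes.

### B.1 Cutting Tests into Pieces

**Lemma 1.**

*(a) If $V\in\mathcal T_\sigma$ and $V_h$ has a nonzero payoff, then $V_h\in\mathcal T_{\sigma(h)}$ for a signature with $\tau(h)\sigma(h)=\sigma$, where $\tau(h)$ is the signature of $h$.*

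*(b) If $\tau\tau'$ is short, so are $\tau$ and $\tau'$.*

*(c) Every feasible sequence is a concatenation of five short, possibly empty, sequences.*

*Proof.* (a) This is clear at a leaf. Otherwise, all sequences in $V_h$ begin with the arm at $h$. That arm, $\tau(h)$ and $\sigma$ determine the length, switch count and last arm of every sequence in $V_h$ with nonzero payoff.

(b) Deleting plays from a sequence cannot increase its number of switches. Apply this to a sequence with signature $\tau\tau'\tau\tau'$.

(c) Let $b=\lfloor B/2\rfloor\ge1$, and cut after plays $b$ and $2b$. Since $B\le3b$, each piece has at most $b$ plays. If $s=0$, the pieces are already short. Otherwise, let $k=\lfloor(s+1)/2\rfloor\ge1$, and also cut after the $k$-th and $2k$-th maximal runs of a single arm. There are at most five pieces, each with at most $b$ plays and $k$ runs. Doubling one gives at most $B$ plays and $s+1$ runs. ∎

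**Lemma 2.** *Let $\Theta$ be a set of at most $M$ types. Let $\mathcal H$ be a set of nodes of a plan, all with signature $\tau$, and attach a function $u_h$ to each. There are $h_1,\dots,h_n\in\mathcal H$ and $G_1,\dots,G_n\in\mathcal T_\tau$, with $n\le M$, such that*

$$\sum_{h\in\mathcal H}P_hu_h=\sum_{i=1}^nG_iu_{h_i}\quad\text{on }\Theta.$$

*Proof.* View the $u_h$ as vectors in $\mathbb R^\Theta$. Among them, choose a basis $u_{h_1},\dots,u_{h_n}$ of their span with maximal volume [3]. By Cramer's rule, $u_h=\sum_ic_i(h)u_{h_i}$ with $|c_i(h)|\le1$. All nodes of $\mathcal H$ have the same depth. Let $G_i$ follow the plan to that depth, paying $c_i(h)$ at $h\in\mathcal H$ and 0 elsewhere. ∎

### B.2 The Search Finds Enough Anchors

Let $V$ be short. Suppose that nodes $g$ carry approximations $F_g$, with $F_g\in\mathcal C_{\sigma(g)}$ at internal nodes and $F_g=V_g$ at leaves. Put $e_g=V_g-F_g$. At an internal node $h$ with arm $a$, define the *local residual*

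$$\ell_h=\sum_zx_{a,z}F_{hz}-F_h.$$

By Lemma 1(a), this is a combination of members of $\mathcal B_{\sigma(h),a}$ of weight at most $2Z\sqrt J$. Since $V_h=\sum_zx_{a,z}V_{hz}$,

$$e_h=\ell_h+\sum_zx_{a,z}e_{hz}.\tag{3}$$

For each type, the last sum is a convex combination. Errors will therefore add along a path instead of multiplying.

**Lemma 3.** *Let $\lambda,\nu$ differ by at most $2\eta$ on every pair test. If $r\ge\gamma$ and $\|e_g\|_\nu\le r$ for $g=h$ and all children of $h$, then*

$$\|\ell_h\|_\nu^2+\|\ell_h\|_\lambda^2\le(4Zr)^2.$$

*Proof.* Eq. (3) gives $\|\ell_h\|_\nu\le2Zr$. The square $\ell_h^2$ is a combination of pair tests of weight at most $4Z^2J$. Hence $\|\ell_h\|_\lambda^2\le4Z^2r^2+8Z^2J\eta\le6Z^2r^2$. ∎

**Lemma 4.** *Suppose $\nu\in\mathcal M$ and every query is accurate within $\eta$. Then Algorithm 1 does not give up. On reaching step 5, every short $V\in\mathcal T_\sigma$ has an $F_V\in\mathcal C_\sigma$ with $\|V-F_V\|_\nu\le\rho$.*

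*Proof.* The estimates used by Fit have error at most $(1+\sqrt J)^2\eta\le\gamma^2$. So a returned fit is within $2\gamma$ of its test in $\|\cdot\|_\nu$. A new anchor is at distance more than $\gamma$ from the current $\mathcal C_\sigma$.

*Every descent adds an anchor.* Suppose one does not, and let $w=\lambda(\{\theta\})^{1/2}$. At the root $\|e\|_\lambda>\rho$, and $\lambda$ has at most $m$ types, so

$$w|e(\theta)|>\rho/\sqrt m=4BZ\gamma.$$

At each visited internal node, Lemma 3 with $r=2\gamma$ gives $w|\ell_h(\theta)|\le8Z\gamma$. By Eq. (3),

$$w\max_z|e_{hz}(\theta)|\ge w|e_h(\theta)|-8Z\gamma.$$

The depth is at most $B/2$, so the descent ends at a leaf with $e(\theta)\ne0$. This contradicts $e=0$ at leaves.

*No list reaches $J$ anchors.* We use the elliptical potential argument [1]. Identify $L^2(\nu)$ with a subspace of $\mathbb R^m$. Suppose a list receives $v_1,\dots,v_J$, each of norm at most 1. Put

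$$\Sigma_i=\gamma^2I+\sum_{k<i}v_kv_k^\top,\qquad u=\Sigma_i^{-1}v_i.$$

Then

$$v_i=\gamma^2u+\sum_{k<i}\langle v_k,u\rangle v_k,\qquad v_i^\top\Sigma_i^{-1}v_i=\gamma^2\|u\|^2+\sum_{k<i}\langle v_k,u\rangle^2.$$

If the last quantity were at most 1, then $v_i$ would be within $\gamma$ of a combination of earlier anchors of weight at most $\sqrt J$. This is impossible, so $\det\Sigma_{i+1}>2\det\Sigma_i$. Bounding the determinant by the trace gives

$$2^J<\big(1+J/(m\gamma^2)\big)^m.$$

With $t=J/m=4(j+1)$, this says $2^t<1+t/\gamma^2$. But $2^{t/2}\ge t$ and $2^{t/2}=4/\gamma^2$, so $2^t\ge4t/\gamma^2$, a contradiction.

The algorithm thus reaches step 5. Since $\nu$ is consistent throughout, it does not give up there, and the exit condition of step 3 gives the last claim. ∎

### B.3 From Anchors to All Feasible Tests

The next lemma holds for any anchor lists with $\mathcal A_\emptyset=\{1\}$, any $J\ge1$ and any $\rho\ge\gamma>0$, with $\eta=\gamma^2/(4J)$.

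**Lemma 5.** *Let $\lambda,\nu$ have at most $M$ types in total. Suppose they differ by at most $2\eta$ on all pair tests and product tests. Suppose also that every short $V\in\mathcal T_\sigma$ has an $F_V\in\mathcal C_\sigma$ with $\|V-F_V\|_\nu\le\rho$. Then*

$$d(\lambda,\nu)\le256\,M^6\kappa^9Z^2J^2\rho^2.$$

*Proof.* All identities below are on the union $\Theta$ of the two supports. Write $\|\cdot\|_2$ and $\|\cdot\|_1$ for the norms of functions under the measure $\lambda+\nu$. Take $F_V=V$ when $V$ is a single leaf, and put $\rho_1=4M\kappa^2Z\rho$.

*Step 1: first-order expansion.* Let $V\in\mathcal T_\sigma$ be short, and give each node the approximation $F_h=F_{V_h}$. Unrolling Eq. (3) gives

$$V-F_V=\sum_{h\text{ internal}}P_h\ell_h,$$

and Lemma 3 gives $\|\ell_h\|_2\le4Z\rho$. Group the nodes by the pair $(\tau(h),\sigma(h))$, and apply Lemma 2 to each group. We obtain

$$V-F_V=\sum_{i=1}^NG_i\ell_i,\qquad N\le M\kappa^2.\tag{4}$$

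Here $G_i\in\mathcal T_{\tau_i}$, the residual $\ell_i$ is a combination of members of some $\mathcal B_{\tau_i',a_i}$, and $\tau_i\tau_i'=\sigma$. Since $|G_i|\le1$,

$$\|V-F_V\|_2\le\rho_1.\tag{5}$$

*Step 2: second-order expansion.* Each $G_i$ is short by Lemma 1(b), so Eq. (5) applies to it. Split Eq. (4) as $V-F_V=D_V+E_V$, where

$$D_V=\sum_iF_{G_i}\ell_i,\qquad E_V=\sum_i(G_i-F_{G_i})\ell_i.$$

By Cauchy–Schwarz, $\|E_V\|_1\le N\rho_1\cdot4Z\rho\le\rho_1^2$. The function $D_V$ is a combination of weight at most $2M\kappa^2ZJ$. Each of its terms has signature $\sigma$ and is a product of two anchors and at most one $x_{a,z}$.

*Step 3: five factors.* Let $V_i\in\mathcal T_{\sigma_i}$ be short for $i=1,\dots,5$, with $\sigma_1\cdots\sigma_5$ feasible. Write $F_i,D_i,E_i$ for the corresponding functions, and $r_i=V_i-F_i$. Telescoping twice gives

$$\prod_iV_i=\prod_iF_i+\sum_ir_i\prod_{k\ne i}F_k+\sum_{l<i}r_lr_i\prod_{k<l}V_k\prod_{k>l,\,k\ne i}F_k.$$

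We have $|V_k|\le1$ and $|F_k|\le\sqrt J$. By Eq. (5), the last sum has $\|\cdot\|_1$ at most $10J^{3/2}\rho_1^2$. Replacing $r_i$ by $D_i$ in the middle sum changes it by at most $5J^2\rho_1^2$ in the same norm. What remains is

$$\prod_iF_i+\sum_iF_1\cdots F_{i-1}D_iF_{i+1}\cdots F_5.$$

Every term in its expansion has signature $\sigma_1\cdots\sigma_5$, at most six anchors and at most one $x_{a,z}$. It is therefore a combination of product tests, of weight at most $11M\kappa^2ZJ^3$. Its integrals under $\lambda$ and $\nu$ differ by at most $22M\kappa^2ZJ^3\eta\le J^2\rho_1^2$. Altogether,

$$\Big|\lambda\Big(\prod_iV_i\Big)-\nu\Big(\prod_iV_i\Big)\Big|\le16J^2\rho_1^2.\tag{6}$$

*Step 4: an arbitrary feasible test.* Using Lemma 1(c), assign to each leaf a pattern $(\sigma_1,\dots,\sigma_5)$ of short signatures with feasible product. The test is a sum of at most $\kappa^5$ tests, each keeping the payoffs of one pattern.

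Fix a pattern. Apply Lemma 2 to the nodes at the end of the first piece whose subtrees have a nonzero payoff, taking $u_h$ to be those subtrees. This gives at most $M$ products of a test in $\mathcal T_{\sigma_1}$ with a test of pattern $(\sigma_2,\dots,\sigma_5)$. Repeating three more times gives at most $M^4$ products of the form in Step 3. By Eq. (6),

$$d(\lambda,\nu)\le\kappa^5M^4\cdot16J^2\rho_1^2=256\,M^6\kappa^9Z^2J^2\rho^2.\qquad∎$$

### B.4 Proof of Part (i)

Each list holds at most $J$ anchors, so $|\mathcal B_{\sigma,a}|\le2Z\kappa J$. The numbers of queries are bounded as follows.

- There are at most $4K\kappa^3Z^2J^2$ pair tests.
- There are at most $8KZ(\kappa J)^6$ product tests.
- There are at most $\kappa J$ descents. Each calls Fit at most $BZ$ times, and each call makes at most $J$ queries.

Since $B\le\kappa$, the total is at most $Q$. All queried tests are feasible. Each query uses new batches, so by Hoeffding's inequality and a union bound, all are accurate within $\eta$ with probability at least $1-\delta$.

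On this event, Lemma 4 applies, and $\hat\lambda$ and $\nu$ differ by at most $2\eta$ on every queried test. Lemma 5 with $M=2m$ and $\rho^2=16mB^2Z^2\gamma^2$ bounds $d(\hat\lambda,\nu)$ by the left side of Eq. (2), and hence by $\varepsilon$.

Let $\Lambda=\log(2m\kappa Z/\varepsilon)$. Minimality of $j$ gives $J=O(m\Lambda)$ and $\gamma^{-2}\le2^{20}m^7\kappa^9Z^4B^2J^2/\varepsilon$. Thus

$$\beta\le Q\big\lceil2\eta^{-2}\log(2Q/\delta)\big\rceil=O\!\left(Km^{14}\kappa^{24}B^4Z^{10}J^{12}\,\frac{\log(2Q/\delta)}{\varepsilon^2}\right).$$

The claim follows from $B\le\kappa$ and $\log(2Q/\delta)=O(\Lambda\log(2K/\delta))$. ∎

### B.5 Proof of Part (ii)

*Verifying a candidate.* Let $\hat\lambda$ have at most $\hat m$ types. For each short $\sigma$, the restrictions of $\mathcal T_\sigma$ to these types form a compact set. Take a maximal-volume basis as $\mathcal A_\sigma$, with $\mathcal A_\emptyset=\{1\}$. If $J=\hat m^2$, every short test agrees with a member of $\mathcal C_\sigma$ on the support of $\hat\lambda$. Set

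$$Q=13KZ^2(\kappa J)^6,\quad M=Q+2+\hat m,\quad \gamma^2=\rho^2=\frac{\varepsilon}{256M^6\kappa^9Z^2J^2},\quad \eta=\frac{\gamma^2}{4J}.$$

Suppose an arbitrary population $\nu$ differs from $\hat\lambda$ by at most $2\eta$ on the pair and product tests of these anchors. There are at most $Q$ such tests. Fix a feasible $V$. By Carathéodory's theorem, some $\nu'$ with at most $Q+2$ types has the same values as $\nu$ on these tests and on $V$. Apply Lemma 5 with $\hat\lambda$ in the role of $\nu$ and $\nu'$ in the role of $\lambda$. It gives $|\hat\lambda(V)-\nu(V)|\le\varepsilon$. Since $V$ was arbitrary, $d(\hat\lambda,\nu)\le\varepsilon$.

To verify $\hat\lambda$, estimate these tests within $\eta/2$ from new batches. Accept if every estimate is within $\eta$ of its value under $\hat\lambda$. When the estimates are accurate, acceptance implies $d(\hat\lambda,\nu)\le\varepsilon$, and $d(\hat\lambda,\nu)\le\eta/2$ implies acceptance. The tolerance $\eta=\varepsilon/\mathrm{poly}(\hat m,K,B,Z)$ does not depend on the candidate.

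*Doubling.* In round $i\ge1$, put $\hat m=2^i$ and $\delta_i=\delta2^{-i^2-1}$. Run Algorithm 1 on the class of all populations with at most $\hat m$ types, with accuracy $\eta/2$ and failure probability $\delta_i$. Verify its output with failure probability $\delta_i$, and stop if it is accepted.

For every population, a wrong candidate is accepted with probability at most $\sum_i\delta_i\le\delta$. By (i), there is a universal $C'$ such that round $i$ uses at most

$$N_i=(2^iKBZ)^{C'}\log^{C'}(3/\varepsilon)\,\frac{\log(2/\delta)}{\varepsilon^2}$$

batches. Suppose $\nu$ has at most $m$ types, and let $i_0=\max\{1,\lceil\log_2m\rceil\}$. Each round $i\ge i_0$, if reached, stops with probability at least $1-2^{-i^2}$. Therefore

$$\mathbb E_\nu[\beta]\le\sum_{i\le i_0}N_i+\sum_{i>i_0}2^{-(i-1)^2}N_i=O(N_{i_0}).\qquad∎$$

## C Proof of Theorem 3

Let $q=\lfloor\log_2m\rfloor+1$. For (i), take the populations $\nu_{I,0}$ and $\nu_{I,1}$ of Appendix A, with $|I|=q$. Since $s+1<q$, every feasible history omits an arm of $I$. The populations are thus indistinguishable, while their $\ell_1$ distance is 2.

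For (ii), a *literal* is a function $x_a$ or $1-x_a$ on $\{0,1\}^K$, and a *conjunction* is a product of literals. Let $f$ be a real function whose support $X$ has at most $n$ points, where $n\ge4$. Let $\Phi(L)$ be the largest value of $|\sum_xf(x)c(x)|$ over conjunctions $c$ with at most $L$ literals.

**Lemma 6.** *For real $L,D\ge2$,*

$$\Phi(L)\le2L^{\log n/\log D}\,\Phi\!\left(\frac{\log n}{-\log(1-1/D)}\right).\tag{7}$$

*Consequently, $\max_x|f(x)|\le n^{O(\log\log n)}\,\Phi(\lfloor\log_2n\rfloor)$.*

*Proof.* We rewrite a conjunction, on $X$, as a signed sum of shorter ones. For $D=2$ this is a halving argument in the spirit of [18]. A state $(c;l_1,\dots,l_p)$ represents $c\,l_1\cdots l_p$, and initially $c=1$. Let $X_c=\{x\in X:c(x)=1\}$. Apply the first rule that fits.

1. If $X_c$ is empty, discard the state.
2. If some $l_i$ vanishes on at least $|X_c|/D$ points of $X_c$, move it from the list into $c$, and continue.
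3. Otherwise, use the identity
$$c\,l_1\cdots l_p=c-\sum_{i=1}^pc\,(1-l_i)\,l_1\cdots l_{i-1}.$$
Output $c$, and create the children $(c(1-l_i);l_1,\dots,l_{i-1})$.

Every literal added to $c$ multiplies $|X_c|$ by at most $1-1/D$. This bounds the length of each output as in Eq. (7). Passing to a child multiplies $|X_c|$ by less than $1/D$, so no output occurs after generation $\log n/\log D$. A state has at most $L$ children and one output. There are therefore at most $2L^{\log n/\log D}$ outputs, which proves Eq. (7).

Now let $u=\max\{2,\log n\}$. For $D\ge u$, Eq. (7) with $L=D^2u\le D^3$ gives

$$\Phi(D^2u)\le2n^3\,\Phi(Du).\tag{8}$$

Let $D_i=n^{2^{-i}}$, and let $r\ge0$ be the last index with $D_r\ge u$. Then $r\le\log_2\log_2n$ and $D_r<u^2$. Each point of $X$ is separated from the others by at most $n$ literals, so $\max|f|\le\Phi(D_0u)$. Apply Eq. (8) with $D=D_1,\dots,D_r$, and then Eq. (7) with $L=u^3$ and $D=2$:

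$$\max_x|f(x)|\le(2n^3)^r\,\Phi(u^3)\le(2n^3)^r\cdot2n^{3\log_2u}\,\Phi(\lfloor\log_2n\rfloor).\qquad∎$$

To finish, run Algorithm 1 with batch size $q$, switching limit $q-1\le s$ and accuracy $\varepsilon'$, on the class of populations on $\{0,1\}^K$ with at most $m$ types. Here $\kappa=q+1$ and $Z=2$. Every conjunction with at most $q$ literals is the value of a feasible test.

Apply Lemma 6 to $f=\hat\lambda-\nu$ with $n=2m$, for which $\lfloor\log_2n\rfloor=q$. With probability at least $1-\delta$,

$$\|\hat\lambda-\nu\|_1\le2m\max_x|f(x)|\le m^{O(\log\log m)}\varepsilon'.$$

Choose $\varepsilon'$ so that the right side equals $\varepsilon$. Theorem 2(i) then gives the stated number of batches. ∎
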